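\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Geo}{\mathrm{Geo}}

\begin{document}

\title{On the Delay of Network Coding over Line Networks:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch of $n$ packets is sent through a line of independent erasure links
by random linear network coding, with the field taken large enough that
coding failures are neglected. Dikaliotis, Dimakis, Ho and Effros showed
that, if the worst link is unique, the expected delivery time exceeds that
of the worst link alone by an amount that is non-decreasing in $n$ and
bounded by an explicit constant. Their proof combines a coupling of Markov
chains with three theorems on tandem queues. We give a short self-contained
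proof that removes one end link at a time. Its only distributional
calculation is that the minimum of two independent geometric variables is
geometric and independent of their difference. We also give a short proof
of their concentration theorem, for which the worst link need not be unique.
\end{abstract}

\section{Introduction}

When packets are coded in batches, the receiver has to wait until it can
decode a whole batch. We study this waiting time $T_n$ for a batch of $n$
packets on a line of $\ell$ links with erasure probabilities
$p_1,\ldots,p_\ell<1$, where every node transmits random linear combinations
of the packets it holds. We work throughout in the large-field model
of~\cite{ddhe09}, recalled in Section~\ref{sec:model}.

This scheme achieves the capacity $1-\max_i p_i$ of the
line~\cite{lun,pakzad}. The cost of using a finite batch is therefore
measured by the \emph{delay function}
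\begin{equation*}
D(n,p_1,\ldots,p_\ell):=\E T_n-\frac{n}{1-\max_i p_i}.
\end{equation*}
For two identical lossy links it grows like $\sqrt n$~\cite{pakzad}.
Dikaliotis, Dimakis, Ho and Effros~\cite{ddhe09} found that it stays bounded
when there is a single bottleneck. The purpose of this paper is to give
simpler proofs of their two theorems.

\begin{theorem}[\cite{ddhe09}]
\label{thm:main}
Suppose that $p_i<p_m<1$ for every $i\neq m$. Then
$D(n,p_1,\ldots,p_\ell)$ is non-decreasing in $n$, and for all $n\geq1$
\begin{equation*}
D(n,p_1,\ldots,p_\ell)\leq
\bar D(p_1,\ldots,p_\ell):=\sum_{i\neq m}\frac{p_m}{p_m-p_i}.
\end{equation*}
\end{theorem}

\begin{theorem}[\cite{ddhe09}]
\label{thm:conc}
Fix $p_1,\ldots,p_\ell<1$ and let $A=1-\max_i p_i$. As $n\to\infty$,
\begin{equation*}
\Prob\left[|T_n-\E T_n|>\frac{n^{3/4}}{A}\right]
\leq\frac{2A}{n}+o\left(\frac1n\right).
\end{equation*}
\end{theorem}

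The only earlier proof of Theorem~\ref{thm:main} that we know is that
of~\cite{ddhe09}, which is repeated in~\cite{ddhe12}. It moves the worst link
to the front by Weber's interchangeability theorem~\cite{weber}, and couples
Markov chains to show that the queue lengths increase stochastically. It then
passes to steady state by a theorem of Hsu and Burke~\cite{hsu}, and takes
the steady-state delay from Daduna~\cite{daduna}. Our proof quotes none of
these results and takes no limit. We show that a last link $\ell\neq m$ adds
to $\E T_n$ an amount that is non-decreasing in $n$ and at most
$p_m/(p_m-p_\ell)$. Reversing the line does not change $\E T_n$, so links can
be removed from either end until only the worst one is left.

The tools are known, and we prove each in the form we need. The longest-path
formula and its use to reverse a line go back to Muth~\cite{muth}. The
recursion~(\ref{eq:incr}), its comparison principle and its invariant product
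law, a local form of Burke's theorem, are standard in last-passage
percolation. See Bal\'azs, Cator and
Sepp\"al\"ainen~\cite[Lemmas 4.1--4.3]{bcs} for exponential weights, and
Sepp\"al\"ainen~\cite{sepp} and Emrah~\cite[Section 4]{emrah} for geometric
ones. Obtaining monotonicity by deleting the first customer is the idea of
Loynes~\cite{loynes}. What we add is the way these are combined: the worst
link itself serves as the boundary of the comparison system, and reversal
handles the links that precede it.

Section~\ref{sec:model} writes the model as a recursion.
Section~\ref{sec:line} proves both theorems, and Section~\ref{sec:disc}
comments on the method. The Appendix, which neither theorem needs, shows that
$\bar D$ is the limit of the delay function.

\section{Model}
\label{sec:model}

Link $i$ joins node $N^{(i)}$ to node $N^{(i+1)}$, for $1\leq i\leq\ell$.
Initially the source $N^{(1)}$ holds $n$ packets and the other nodes hold
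none. In each time slot link $i$ erases its transmission with probability
$p_i\in[0,1)$, independently over links and slots. As in~\cite{ddhe09}
(see also~\cite[footnote 1]{ddhe12}), rank-deficient choices of coding
coefficients are neglected. Thus the rank of $N^{(i+1)}$ rises by one in a
slot exactly when link $i$ succeeds and is \emph{busy}, meaning that
$N^{(i)}$ has larger rank than $N^{(i+1)}$ at the start of the slot.

Let $C_{ij}$ be the time at which the rank of $N^{(i+1)}$ reaches $j$. We say
that packet $j$ crosses link $i$ at this time, and we have $T_n=C_{\ell n}$.
Write $\Geo(p)$ for the law with mass $(1-p)p^{k-1}$ at $k=1,2,\ldots$, where
$0^0=1$. Its mean is $1/(1-p)$.

Erasures on an idle link have no effect. We may therefore give each link its
own sequence of independent trials and use one trial in each busy slot. The
numbers $X_{ij}$ of trials that link $i$ spends on packet $j$ are then
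independent, with $X_{ij}\sim\Geo(p_i)$. These trials begin once packet $j$
has crossed link $i-1$ and packet $j-1$ has crossed link $i$, so
\begin{equation}
\label{eq:rec}
C_{ij}=\max(C_{i-1,j},\,C_{i,j-1})+X_{ij},\qquad C_{0j}=C_{i0}=0.
\end{equation}
The recursion does not involve $n$, so we use one array $(X_{ij})$, with
$j\geq1$, for all batch sizes. Unrolling it gives
\begin{equation}
\label{eq:path}
T_n=\max_{\pi}\sum_{(i,j)\in\pi}X_{ij},
\end{equation}
where $\pi$ ranges over the paths from $(1,1)$ to $(\ell,n)$ whose steps add
one to a single coordinate. The half-turn $(i,j)\mapsto(\ell+1-i,\,n+1-j)$
permutes these paths, viewed as sets. Hence \emph{reversing the order of the
links does not change the law of $T_n$}.

\section{General Line Networks}
\label{sec:line}

\subsection{Proof of Theorem~\ref{thm:main}}

Define the \emph{gap} $G_{ij}=C_{ij}-C_{i,j-1}$ between successive packets on
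link $i$, and the \emph{wait} $W_{ij}=C_{ij}-C_{i-1,j}$ of packet $j$ at that
link. Since $C_{i-1,j}-C_{i,j-1}=G_{i-1,j}-W_{i,j-1}$,
equation~(\ref{eq:rec}) becomes
\begin{equation}
\label{eq:incr}
G_{ij}=X_{ij}+(G_{i-1,j}-W_{i,j-1})^+,\qquad
W_{ij}=X_{ij}+(W_{i,j-1}-G_{i-1,j})^+,
\end{equation}
where $x^+=\max(x,0)$. On a region $i>i_0$, $j>j_0$, this recursion computes
all gaps and waits from the $X_{ij}$, the input gaps $G_{i_0j}$ and the input
waits $W_{ij_0}$. Induction on $i+j$ gives the following \emph{comparison
principle}: with the $X_{ij}$ fixed, lowering input gaps and raising input
waits can only lower the gaps and raise the waits in the region.

One step of~(\ref{eq:incr}) preserves suitable geometric laws.

\begin{lemma}
\label{lem:min}
Let $G\sim\Geo(a)$, $W\sim\Geo(b)$ and $X\sim\Geo(ab)$ be independent, with
$a,b\in[0,1)$. Then $\bigl(X+(G-W)^+,\,X+(W-G)^+\bigr)$ has the same law as
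$(G,W)$.
\end{lemma}

\begin{IEEEproof}
For integers $k\geq1$ and $d$,
\begin{equation*}
\Prob[\min(G,W)=k,\ G-W=d]=(ab)^{k-1}\cdot(1-a)(1-b)\,a^{d^+}b^{(-d)^+}.
\end{equation*}
So $\min(G,W)$, like $X$, is $\Geo(ab)$ and independent of $G-W$. Putting it
in place of $X$ leaves the law of the pair unchanged and turns the pair into
$(G,W)$.
\end{IEEEproof}

\begin{prop}
\label{prop:last}
Under the hypothesis of Theorem~\ref{thm:main}, if $m<\ell$, then
$\E W_{\ell n}$ is non-decreasing in $n$ and at most $p_m/(p_m-p_\ell)$.
\end{prop}

\begin{IEEEproof}
\emph{Monotonicity.} On the region $i>0$, $j>1$, replace the input waits
$W_{i1}\geq0$ by $0$. This gives the original system for packets
$2,3,\ldots$ alone, so the new value of $W_{\ell,n+1}$ has the law of
$W_{\ell n}$. By comparison it is at most the old value.

\emph{Upper bound.} On the region $i>m$, $j>0$, lower the input gaps $G_{mj}$
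to $\hat G_{mj}=X_{mj}$. Raise the input waits $W_{i0}=0$ to variables
$\hat W_{i0}\sim\Geo(p_i/p_m)$, independent of each other and of the array
$X$. Let $\hat G,\hat W$ be the resulting solution of~(\ref{eq:incr}). By
comparison, $W_{\ell n}\leq\hat W_{\ell n}$.

We claim that for every $j$ the waits $\hat W_{ij}$, $m<i\leq\ell$, are
independent with laws $\Geo(p_i/p_m)$. This holds for $j=0$. If it holds for
$j-1$, then the list
\begin{equation*}
\bigl(\hat G_{mj};\ \hat W_{m+1,j-1},\ldots,\hat W_{\ell,j-1}\bigr)
\end{equation*}
has independent entries, the first being $\Geo(p_m)$. For $i=m+1,\ldots,\ell$
in turn, replace the two entries $(\hat G_{i-1,j},\hat W_{i,j-1})$ by
$(\hat G_{ij},\hat W_{ij})$. This step uses only those two entries and
$X_{ij}$, which is independent of the current list. By Lemma~\ref{lem:min}
with $a=p_m$ and $b=p_i/p_m$, it preserves the joint law of the list. The
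final list is $(\hat G_{\ell j};\ \hat W_{m+1,j},\ldots,\hat W_{\ell j})$,
which proves the claim. Therefore
$\E W_{\ell n}\leq\E\hat W_{\ell n}=p_m/(p_m-p_\ell)$.
\end{IEEEproof}

Theorem~\ref{thm:main} now follows by induction on $\ell$. For $\ell=1$ we
have $D=\bar D=0$. For $\ell\geq2$ we may assume $m<\ell$, reversing the line
if necessary. Link $m$ is then also the unique worst link among the first
$\ell-1$, and $T_n=C_{\ell-1,n}+W_{\ell n}$ gives
\begin{equation}
\label{eq:peel}
D(n,p_1,\ldots,p_\ell)=D(n,p_1,\ldots,p_{\ell-1})+\E W_{\ell n}.
\end{equation}
By the induction hypothesis and Proposition~\ref{prop:last}, both terms on
the right are non-decreasing in $n$, and their sum is at most
$\bar D(p_1,\ldots,p_{\ell-1})+p_m/(p_m-p_\ell)=\bar D(p_1,\ldots,p_\ell)$.
\hfill$\blacksquare$

\subsection{Proof of concentration}

The path formula yields more than Theorem~\ref{thm:conc} asks for.

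\begin{theorem}[Stronger form of Theorem~\ref{thm:conc}]
\label{thm:ext}
Fix $p_1,\ldots,p_\ell<1$ and $\delta,s>0$. As $n\to\infty$,
\begin{equation*}
\Prob\left[|T_n-\E T_n|>n^{1/2+\delta}\right]=O(n^{-s}).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Let
\begin{equation*}
S_{ik}=\sum_{j=1}^{k}(X_{ij}-\E X_{ij}),\qquad
M=2\sum_{i=1}^{\ell}\max_{0\leq k\leq n}|S_{ik}|,
\end{equation*}
and let $t_n$ be the value of~(\ref{eq:path}) with every $X_{ij}$ replaced by
its mean. A path meets each row $i$ in an interval, so the replacement
changes its weight by at most $M$. Hence $|T_n-t_n|\leq M$, and so
$|T_n-\E T_n|\leq M+\E M$.

Fix an integer $r\geq s/(2\delta)$. In the expansion of $\E S_{in}^{2r}$, a
term vanishes if some index $j$ occurs exactly once. The remaining $O(n^r)$
terms are uniformly bounded, so $\E S_{in}^{2r}=O(n^r)$. Doob's
inequality~\cite[Chapter 14]{williams} states that
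$\|\max_{k\leq n}|S_k|\|_q\leq\frac{q}{q-1}\|S_n\|_q$ for a martingale
$(S_k)$ and $q>1$. With $q=2r$ it gives $\|M\|_{2r}=O(\sqrt n)$, and thus
$\E|T_n-\E T_n|^{2r}=O(n^r)$. By Markov's inequality the probability in the
theorem is $O(n^{-2r\delta})=O(n^{-s})$.
\end{IEEEproof}

Since $0<A\leq1$, the case $s=2$ shows that
$\Prob[|T_n-\E T_n|>n^{1/2+\delta}/A]\leq2A/n$ for all large $n$. This
implies Theorem~\ref{thm:conc}, where $\delta=1/4$, and also its extension to
all $\delta\in(0,1/2)$ in~\cite[Theorem 3]{ddhe09}.

\section{Discussion and Conclusions}
\label{sec:disc}

Both assertions of Theorem~\ref{thm:main} come from changing the inputs of
one recursion. Compared with~\cite{ddhe09}, a half-turn of the array replaces
the interchangeability theorem, and deleting the first packet replaces the
coupling of Markov chains. Finitely many applications of
Lemma~\ref{lem:min} replace both the convergence to steady state and the
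formula for the steady-state delay. Each term of $\bar D$ appears as the mean
of a $\Geo(p_i/p_m)$ variable, and the worst link must be unique in order
that $p_i/p_m<1$.

It matters that the comparison starts at link $m$. The usual stationary
comparison~\cite[Section 4]{emrah} feeds $\Geo(z)$ gaps into the first link,
for some $z\in(p_m,1)$, and gives
\begin{equation*}
\E T_n\leq\frac{n}{1-z}+\sum_{i=1}^{\ell}\frac{z}{z-p_i}.
\end{equation*}
For $p_m>0$ the term $i=m$ diverges as $z\downarrow p_m$, and the best choice
of $z$ yields only $D=O(\sqrt n)$. Taking the $X_{mj}$ themselves as input
gaps removes that term.

Like the original results, ours neglect the extra delay caused by a small
coding field. The reversal step also relies on the network being a line.

\appendix

The analysis in~\cite{ddhe09} also identifies $\bar D$ as the limit of the
delay function. For completeness we recover this from the same comparison.

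\begin{prop}
Under the hypothesis of Theorem~\ref{thm:main},
$D(n,p_1,\ldots,p_\ell)\to\bar D(p_1,\ldots,p_\ell)$ as $n\to\infty$.
\end{prop}

\begin{IEEEproof}
By reversal and~(\ref{eq:peel}), it suffices to show that
$\E(\hat W_{\ell n}-W_{\ell n})\to0$ in the setting of
Proposition~\ref{prop:last}. Note that $p_m>p_\ell\geq0$ there.

The differences $G_{mj}-X_{mj}$ are non-negative integers. Their sum over
$j\leq n$ has mean $D(n,p_1,\ldots,p_m)$, which is bounded by
Theorem~\ref{thm:main}. So almost surely $G_{mj}=\hat G_{mj}$ for all
large $j$.

Let $Z_j=\sum_{i>m}\hat W_{i,j-1}$ and $B_j=\{X_{mj}\geq Z_j\}$. On $B_j$,
induction on $i$ in~(\ref{eq:incr}) gives
$\hat G_{i-1,j}\geq\sum_{k\geq i}\hat W_{k,j-1}$, and hence
$\hat W_{ij}=X_{ij}$, for all $i>m$. Since
$X_{ij}\leq W_{ij}\leq\hat W_{ij}$, packet $j$ then has the same waits in
both systems.

Let $\mathcal F_j$ be generated by the $\hat W_{i0}$ and the first $j$
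columns of $X$. L\'evy's extension of the Borel--Cantelli
lemma~\cite[Chapter 12]{williams} states that events $B_j\in\mathcal F_j$
occur infinitely often, almost surely, if
$\sum_j\Prob[B_j\mid\mathcal F_{j-1}]=\infty$ almost surely. Here
$\Prob[B_j\mid\mathcal F_{j-1}]=p_m^{Z_j-1}$. As $\E Z_j$ is finite and
constant, Fatou's lemma gives $\liminf_j Z_j<\infty$ almost surely, so the
series diverges.

Almost surely, then, some $B_j$ occurs after the last disagreement between
the input gaps, and the two systems agree on all later packets. Thus
$\Prob[W_{\ell n}\neq\hat W_{\ell n}]\to0$. Since $\hat W_{\ell n}$ has the
law of $\hat W_{\ell0}$, the Cauchy--Schwarz inequality gives
\begin{equation*}
0\leq\E(\hat W_{\ell n}-W_{\ell n})\leq
\left(\E\hat W_{\ell0}^2\cdot
\Prob[W_{\ell n}\neq\hat W_{\ell n}]\right)^{1/2}\to0,
\end{equation*}
as required.
\end{IEEEproof}

\begin{thebibliography}{13}

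\bibitem{ddhe09}
T.~K. Dikaliotis, A.~G. Dimakis, T.~Ho, and M.~Effros, ``On the delay of
network coding over line networks,'' in \emph{Proc. IEEE Int. Symp. Inf.
Theory}, 2009. arXiv:0910.3975.

\bibitem{lun}
D.~S. Lun, M.~M\'edard, and M.~Effros, ``On coding for reliable communication
over packet networks,'' in \emph{Proc. 42nd Allerton Conf. on Communication,
Control, and Computing}, 2004.

\bibitem{pakzad}
P.~Pakzad, C.~Fragouli, and A.~Shokrollahi, ``Coding schemes for line
networks,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2005,
pp. 1853--1857.

\bibitem{ddhe12}
T.~K. Dikaliotis, A.~G. Dimakis, T.~Ho, and M.~Effros, ``On the delay
advantage of coding in packet erasure networks,'' arXiv:1211.3174, 2012.

\bibitem{weber}
R.~R. Weber, ``The interchangeability of tandem queues with heterogeneous
customers and dependent service times,'' \emph{Adv. Appl. Probab.}, vol.~24,
no.~3, pp. 727--737, 1992.

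\bibitem{hsu}
J.~Hsu and P.~Burke, ``Behavior of tandem buffers with geometric input and
Markovian output,'' \emph{IEEE Trans. Commun.}, vol.~24, no.~3,
pp. 358--361, 1976.

\bibitem{daduna}
H.~Daduna, \emph{Queueing Networks with Discrete Time Scale}.
Springer-Verlag, 2001.

\bibitem{muth}
E.~J. Muth, ``The reversibility property of production lines,''
\emph{Management Science}, vol.~25, no.~2, pp. 152--158, 1979.

\bibitem{bcs}
M.~Bal\'azs, E.~Cator, and T.~Sepp\"al\"ainen, ``Cube root fluctuations for
the corner growth model associated to the exclusion process,''
\emph{Electron. J. Probab.}, vol.~11, 2006. arXiv:math/0603306.

\bibitem{sepp}
T.~Sepp\"al\"ainen, \emph{Lecture Notes on the Corner Growth Model}.
University of Wisconsin--Madison.

\bibitem{emrah}
E.~Emrah, ``Limit shapes for inhomogeneous corner growth models with
exponential and geometric weights,'' \emph{Electron. Commun. Probab.},
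vol.~21, 2016. arXiv:1502.06986.

\bibitem{loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival
and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58,
pp. 497--520, 1962.

\bibitem{williams}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press,
1991.

\end{thebibliography}

\end{document}
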